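# Learning the Equilibrium Mean-Variance Strategy from Non-Affine Initial Guesses

Claude

*Autonomous unpublished manuscript*

Dai, Dong, and Jia proved that policy iteration converges locally to the equilibrium mean-variance strategy of the Gaussian mean return model, provided the mean of the initial policy is affine in the market state. We ask which other features of the state may enter the initial guess. For the exact, unconstrained iteration with nonzero correlation, the answer depends on analytic continuation. Suppose a feature extends holomorphically, with linear growth, to sectors of half-angle $\alpha\le\pi/4$ around the two ends of the real line. Then the iteration converges locally whenever an explicit increasing function of the horizon is below $\alpha$. If the Gaussian smoothing of the feature has no such extension for any angle, then at every horizon some arbitrarily small initial errors make the expected log returns of the iterates unbounded below. Thus ReLU networks and the Haar wavelet are stable at short horizons, while sinusoids and polynomials of degree two or more never are. Outside one borderline parameter case, only affine features keep the iteration locally uniformly bounded at long horizons.

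*Key words:* equilibrium mean-variance analysis; reinforcement learning; policy iteration; analytic continuation; uncertainty principle

## 1. Introduction

An equilibrium of a time-inconsistent problem is a best response to itself, so it is natural to learn it by iterating best responses. The difficulty is that these updates need not improve the policy. Dai, Dong, and Jia (2021), hereafter DDJ, nevertheless obtain convergence for the mean-variance criterion on log returns in the Gaussian mean return model. They imitate the closed-form equilibrium and start from a policy whose mean is affine in the state. Every iterate is then affine, and the analysis reduces to ordinary differential equations.

An investor who does not know the model has little reason to start from an exactly affine policy. We therefore add a small term $a(t)\phi(x)$ to the equilibrium mean and ask for which *features* $\phi$ the iteration removes it. Policy evaluation is a smoothing operation, so one might expect every bounded smooth feature to be harmless. This is false, and smoothness is not necessary either. We obtain three results for the exact iteration, assuming that the stock and the state are correlated.

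(i) Local convergence holds for *sectorial* features, which continue analytically with linear growth into sectors of half-angle $\alpha\le\pi/4$ at infinity. The condition on the horizon is $\Theta(T)<\alpha$ for an explicit function $\Theta$, and every geometric rate above $\Theta(T)/\alpha$ is achieved. For $\alpha<\pi/4$, and under a parameter inequality that DDJ's calibration satisfies, neither the threshold nor the rate in this estimate can be improved (Section 3.1).

(ii) Analyticity is also necessary, in the following sense. If the Gaussian smoothing of a feature is not sectorial, then at every horizon the iteration explodes for a generic coefficient $a$ vanishing at maturity. For features that are themselves Gaussian smoothings, this gives an exact criterion for stability at short horizons (Section 3.2).

(iii) Outside one borderline parameter case, a feature that is stable beyond an explicit horizon must be affine. The features used by DDJ are therefore the only ones that work at all horizons (Section 3.3).

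### Related Literature

The criterion is due to Dai et al. (2021), the equilibrium concept follows Björk et al. (2017), and the exploratory framework comes from Wang et al. (2020). The closest result is Theorem 2 of DDJ. Guo et al. (2025) prove convergence from initial policies of a prescribed form in a two-agent game on wealth levels.

Huang et al. (2026) prove exponential convergence from general smooth initial inputs for a broad class of time-inconsistent problems. They assume bounded data, an action set of finite volume, and control of the drift only. None of these holds here, and our results show that their conclusion does not carry over. Cao and Wang (2026) exhibit an attracting two-cycle in an infinite-horizon problem with two states. Our instability occurs at arbitrarily short horizons and is invisible within the affine class. Wang and Zhang (2026) numerically compare polynomial, spline, radial basis, and neural network policies in a position-constrained version of the present model.

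The iteration is the Picard scheme of a quadratic backward stochastic differential equation. See Hutzenthaler et al. (2021) for rates with Lipschitz generators and Tevzadze (2008) for a contraction argument with small bounded data. Our convergence proof borrows the shrinking complex domains of the abstract Cauchy–Kovalevskaya theorem (Nirenberg 1972). The last step of our long-horizon result is the uncertainty principle of Hardy (1933).

Section 2 describes the model and the iteration. Section 3 states the main results, Section 4 applies them to common features, and Section 5 lists what remains open. The proofs are in the E-Companion.

## 2. Model Setup

### 2.1. Market Environment

A bond pays interest at rate $r$. The stock price and the market state satisfy
$$
\frac{dS_t}{S_t}=(r+\sigma X_t)dt+\sigma dB_t,\qquad dX_t=\iota(\bar X-X_t)dt+\nu\,dB^X_t ,
$$
where $\sigma,\iota,\nu>0$, the initial state $X_0$ is deterministic, and the Brownian motions have correlation $\rho$. **We assume $\rho\ne0$ throughout**, since otherwise one update reaches the equilibrium.

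Under a Gaussian policy with mean $u(t,x)$ and constant variance $\theta$, the exploratory log return follows
$$
dR_t=\big[r+\sigma X_tu-\tfrac12\sigma^2(u^2+\theta)\big]dt+\sigma\big(u\,dB_t+\sqrt\theta\,d\bar B_t\big),
$$
where the Brownian motion $\bar B$ is independent of the market. The criterion is $\mathbb E_t[R_T+\lambda\int_t^TH(\pi_s)ds]-\frac\gamma2\mathrm{Var}_t[R_T]$, with $H$ the entropy of the policy and $\gamma,\lambda>0$.

Put $k=\gamma/(1+\gamma)$ and $\beta=\rho\nu$. By Proposition 1 of DDJ, there is an equilibrium policy with variance $\lambda/((1+\gamma)\sigma^2)$ whose mean $u^*$ is affine in $x$, with smooth coefficients. The slope of $x-\sigma u^*(t,x)$ is $k\,q(T-t)$, where
$$
q'=2\iota(1-q)+\beta(1-k^2q^2),\qquad q(0)=1. \tag{1}
$$
In their notation, $q(T-t)=1+\beta a_2^*(t)$.

### 2.2. Policy Iteration

Write $\langle z\rangle=1+|z|$. For a Borel function $F$ of polynomial growth, meaning $|F(t,x)|\le C\langle x\rangle^N$, let
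$$
GF(t,x)=\mathbb E\Big[\int_t^TF(s,X_s)ds\,\Big|\,X_t=x\Big].
$$
One round of DDJ's evaluation and update (their Section 4.1) sets the variance to its equilibrium value and replaces the mean $u^{(n)}$ by
$$
u^{(n+1)}=\frac{1}{(1+\gamma)\sigma}\Big(x-\gamma\beta\,\partial_xG\big[\sigma xu^{(n)}-\tfrac12\sigma^2(u^{(n)})^2\big]\Big). \tag{2}
$$
This formula makes sense for every Borel $u^{(0)}$ of polynomial growth. All iterates have polynomial growth and are therefore admissible, and $u^*$ is a fixed point.

Subtracting the equation for $u^*$, we find that the scaled error $e_n=k\beta\sigma(u^{(n)}-u^*)$ satisfies
$$
e_{n+1}=\partial_xG\big[be_n+\tfrac12e_n^2\big],\qquad b(t,x):=k\beta(\sigma u^*-x)=w(t)x+w_0(t), \tag{3}
$$
where $w(t)=-k^2\beta q(T-t)$. The horizon enters our results through
$$
\Theta(T)=\int_0^T|w(t)|dt=k^2|\beta|\int_0^T|q(\tau)|d\tau .
$$
We measure errors along the state process by
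$$
\|e\|_p=\Big\|\Big(\int_0^Te(t,X_t)^2dt\Big)^{1/2}\Big\|_{L^p},\qquad \|e\|_*=\sup_{p\ge2}p^{-1/2}\|e\|_p .
$$
The iteration *explodes* if $\sup_n\|e_n\|_2=\infty$.

### 2.3. Features

A feature is a Borel function $\phi:\mathbb R\to\mathbb R$ of polynomial growth. As in DDJ, its coefficient may depend on time:
$$
u^{(0)}(t,x)=u^*(t,x)+a(t)\phi(x),\qquad a\in C[0,T].
$$
We write $\|a\|$ for the supremum norm and $C_0=\{a\in C[0,T]:a(T)=0\}$.

**Definition 1.** Fix the horizon $T$.

(i) A feature is *stable* if $\sup_{\|a\|\le\varepsilon}\sup_n\|e_n\|_2<\infty$ for some $\varepsilon>0$.

(ii) It *has rate* $\Lambda>0$ if there are $\varepsilon,C>0$ such that $|e_n(t,x)|\le C\Lambda^n\|a\|\langle x\rangle$ for all $n,t,x$ and all $\|a\|\le\varepsilon$.

Stability is a weak requirement, since it does not ask for convergence. Any rate $\Lambda\le1$ implies it.

**Definition 2.** For $0<\alpha\le\pi/4$ and $A\ge0$, let
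$$
\Omega_\alpha=\mathbb R\cup\{\pm(A+\xi e^{i\vartheta}):\ \xi>0,\ |\vartheta|<\alpha\}.
$$
A feature is *sectorial of angle* $\alpha$ if, for some $A$, it extends to a function that is holomorphic on the two open sectors and is $O(\langle z\rangle)$ on $\Omega_\alpha$. It is *sectorial* if this holds for some $\alpha$.

No regularity is required on $[-A,A]$. Finally, for $\operatorname{Re}V>0$ and $z\in\mathbb C$, we denote Gaussian smoothing by
$$
P_V\phi(z)=\int_{\mathbb R}p_V(z-y)\phi(y)dy,\qquad p_V(z)=(2\pi V)^{-1/2}e^{-z^2/(2V)} .
$$

## 3. Stability of the Policy Iteration

### 3.1. Convergence for Sectorial Features

**Theorem 1.** *Let $\Theta(T)<\alpha\le\pi/4$, $\Theta(T)/\alpha<\Lambda<1$, and $A\geq 0$. There are $\varepsilon,C>0$ with the following property. Suppose $e_0$ extends to a Borel function on $[0,T]\times\Omega_\alpha$ that is holomorphic in $z$ on the two sectors, and $|e_0(t,z)|\le d\langle z\rangle$ for some $d\le\varepsilon$. Then*
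$$
|e_n(t,x)|\le Cd\,\Lambda^n\langle x\rangle\qquad\text{for all }n\ge0,\ t\in[0,T],\ x\in\mathbb R .
$$
*In particular, every sectorial feature of angle $\alpha$ has rate $\Lambda$.*

The theorem also covers small combinations of several features. A heuristic explains why an angle appears. For large $|x|$, if we ignore diffusion and mean reversion, the linear part of (3) is $e\mapsto\int_t^Tw\,\partial_x(xe)ds$. Its $n$th power produces the $n$th Taylor coefficient in $\zeta$ of the dilation $x\mapsto e^{\zeta\int w}x$. These coefficients decay when the feature is analytic along such dilations for $\zeta$ in a disc of radius greater than one. For imaginary $\zeta$, the dilation is a rotation.

The next result shows that the ratio $\Theta(T)/\alpha$ is exact.

**Proposition 1.** *Assume $2\iota+\rho\nu>0$ and $0<\alpha<\pi/4$. The feature*
$$
\phi_\alpha(x)=x\sqrt{\cosh\alpha-\cos\log|x|},\qquad\phi_\alpha(0)=0,
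$$
*is sectorial of angle $\alpha$. For every $T$, it has no rate $\Lambda<\Theta(T)/\alpha$. It is unstable if $\Theta(T)>2\alpha$.*

In particular, the factorial speed that DDJ obtain for affine guesses does not extend to sectorial features.

### 3.2. Divergence at Every Horizon

Our converse rests on an a priori estimate, which also shows what explosion means for the investor.

**Proposition 2.** *Let $e_0$ be Borel and of polynomial growth.*

*(i) If $\sup_n\|e_n\|_2\le M$, then $\sup_n\|e_n\|_*\le M'$, where $M'$ depends only on $M$, $T$, and the model.*

*(ii) If the iteration explodes, then along a subsequence the expected log return of the $n$th policy tends to $-\infty$, and $\int_0^T(e_n^2+e_{n+1}^2)(t,X_t)dt\to\infty$ in probability.*

By part (i), a single iterate with heavier than Gaussian tails forces explosion. By part (ii), the damage then reaches typical market paths.

**Theorem 2.** *Let $\phi$ be a feature such that $P_V\phi$ is not sectorial for some $V>0$. For every $T>0$, the iteration explodes for all $a$ in a dense $G_\delta$ subset of $C_0$. In particular, $\phi$ is unstable at every horizon.*

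**Corollary 1.** *Let $\phi=P_\delta\psi$ for some $\delta>0$ and some feature $\psi$. The following are equivalent:*

*(i) $\phi$ is stable at some horizon;*

*(ii) $\phi$ is sectorial;*

*(iii) $\phi$ has a rate $\Lambda<1$ at every sufficiently short horizon.*

### 3.3. Long Horizons

If $2\iota+\rho\nu>0$, then $q$ is positive and we set $\tau_0=0$. If $2\iota+\rho\nu<0$, then $q$ has exactly one zero, which we call $\tau_0$. In both cases $\Theta(T)\to\infty$ as $T\to\infty$ (see EC.1).

**Theorem 3.** *Assume $2\iota+\rho\nu\ne0$ and $\Theta(T)>\Theta(\tau_0)+\pi$. A feature is stable at horizon $T$ if and only if it agrees almost everywhere with an affine function.*

The "if" part is essentially DDJ's local convergence theorem. The "only if" part assumes no regularity, and it excludes even smooth features of compact support.

## 4. Examples

**Corollary 2.** *(i) The following features are sectorial of angle $\pi/4$, and hence have a rate below one when $\Theta(T)<\pi/4$:*

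- *features that are affine on each of two half-lines $(-\infty,-A)$ and $(A,\infty)$, such as ReLU networks and bounded compactly supported wavelets;*
- *Gaussian radial basis functions;*
- *feedforward networks with tanh or logistic activations.*

*(ii) Theorem 2 applies to every feature that is not almost everywhere affine and is either periodic or has a compactly supported distributional Fourier transform. This includes polynomials of degree at least two, nonconstant trigonometric polynomials, and the Meyer wavelet.*

*(iii) Fix any $T>0$ and $\kappa>0$. The iteration started from $u^*+\epsilon\sin(\kappa x)$ explodes for every constant $\epsilon\ne0$, with at most seven exceptions.*

Thus the discontinuous Haar wavelet is stable at short horizons, whereas the smooth, rapidly decreasing Meyer wavelet never is.

DDJ use the parameters $\rho=-0.93$, $\iota=0.27$, $\nu=0.065$, and $\gamma=2$. Then $2\iota+\rho\nu>0$ and $0.93<q\le1$, so $0.0249\,T\le\Theta(T)\le0.0269\,T$. The features in (i) converge locally for $T\le29$ years, and no non-affine feature is stable for $T\ge127$ years. Parts (ii) and (iii) apply already at their horizon $T=1$.

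## 5. Conclusions

In the Gaussian mean return model, stability of policy iteration along a feature depends on the continuation of that feature into the complex plane. Our results concern the exact iteration (2). They do not conflict with DDJ's implementation, whose parametrization keeps every policy affine.

Three points remain open. First, we do not decide stability for a non-sectorial feature whose Gaussian smoothings are all sectorial. Second, we do not know whether $\phi_\alpha$ is stable when $\alpha\le\Theta(T)\le2\alpha$, or whether the constant $\pi$ in Theorem 3 is optimal. Third, Theorem 3 shows that arbitrarily small errors are amplified beyond any fixed bound, but it does not produce a single exploding orbit as Theorem 2 does.

---

# E-Companion

The letter $C$ denotes positive constants that may change from line to line. We absorb the factor $k\beta\sigma$ into $a$ and write $e_n[a]$ for the iterates of (3) with $e_0=a\phi$. The linear part of (3) is $Le=\partial_xG[be]$.

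## EC.1. Preliminaries

**The function $q$.** The right side of (1) equals $2\iota+\beta$ at $q=0$, equals $\beta(1-k^2)$ at $q=1$, and is negative at $q=1/k$. This gives three cases.

- If $\beta>0$, then $q$ increases to a finite limit.
- If $-2\iota<\beta<0$, then $q$ decreases to a positive limit, and $(e^{2\iota\tau}q)'=e^{2\iota\tau}(2\iota+\beta-\beta k^2q^2)>0$.
- If $\beta<-2\iota$, the right side is convex in $q$ and negative on $[0,1]$. Hence $q$ decreases through zero to a finite negative limit.

In each case $q$ has a nonzero limit, and
$$
q\ne0\ \text{ and }\ e^{2\iota\tau}|q(\tau)|\ \text{ is strictly increasing for }\tau>\tau_0. \tag{EC.1}
$$

**A generating function.** For $\zeta\in\mathbb C$ and $t\le s$, define
$$
\omega(t,s)=\int_t^sw(l)dl,\qquad m(t,s)=e^{-\iota(s-t)+\zeta\omega(t,s)},
$$
$$
c(t,s)=\int_t^sm(l,s)\big(\iota\bar X+\zeta w_0(l)\big)dl,\qquad\Sigma(t,s)=\nu^2\int_t^sm(l,s)^2dl .
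$$
We omit the arguments when they are $(t,s)$, and we take $\arg m=\omega\operatorname{Im}\zeta$.

For real $\zeta$, adding $\zeta b$ to the drift of $X$ gives the transition law $\mathcal N(mx+c,\Sigma)$. Accordingly, put
$$
G^\zeta F(t,z)=\int_t^T\big(P_\Sigma F(s,\cdot)\big)(mz+c)\,ds ,
$$
so that $G^0=G$. Differentiating the kernel costs an integrable factor $(s-t)^{-1/2}$. Hence $G^\zeta$ and $\partial_xG^\zeta$ are bounded operators for each norm $\sup|F|/\langle x\rangle^N$, uniformly for $\zeta\in[-1,1]$.

For real $\zeta$ and Borel $F$ of polynomial growth,
$$
\int_0^TF(t,X_t)dt=GF(0,X_0)+\nu\int_0^T\partial_xGF(t,X_t)dB_t^X, \tag{EC.2}
$$
$$
G^\zeta F=GF+\zeta\,G[b\,\partial_xG^\zeta F].
$$
Both identities follow from Itô's formula for smooth compactly supported $F$. They extend by dominated convergence and a monotone class argument. Iterating the second one gives, for real $\zeta\to0$,
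$$
\partial_xG^\zeta F=\sum_{j<n}\zeta^jL^j\partial_xGF+O(\zeta^n),\qquad G^\zeta[be]=\sum_{j<n}\zeta^jG[bL^je]+O(\zeta^n). \tag{EC.3}
$$
For each $n$, the remainders are bounded by $C|\zeta|^n\langle x\rangle^N$ for some $C$ and $N$.

## EC.2. Proof of Theorem 1

Choose $\eta_0>0$ with $\alpha_*:=\eta_0+\Theta(T)/\Lambda<\alpha$. For $0<\eta\le\eta_0$, put
$$
\alpha_t(\eta)=\eta+\Lambda^{-1}\int_0^t|w|,\qquad[F]_{j,\eta}=\sup_{t\le T}\ \sup_{z\in\Omega_{\alpha_t(\eta)}}\frac{|F(t,z)|}{\langle z\rangle^j}.
$$
These norms are applied to Borel functions that are holomorphic in $z$ on the two sectors. Note that $\alpha_t(\eta)\le\alpha_*<\pi/4$.

**Lemma EC.1.** *There is $C$ such that, for all $|\zeta|\le1/\Lambda$ and $0<\eta'<\eta\le\eta_0$,*
$$
[\partial_zG^\zeta F]_{1,\eta'}\le\frac{C}{\eta-\eta'}[F]_{2,\eta}.
$$

*Proof.* Assume $[F]_{2,\eta}=1$. Fix $t<s$ and write $\Delta=s-t$. We have $|m-1|+|c|+|\Sigma|\le C\Delta$, and $|m(l,s)|$ is bounded above and away from zero.

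First let $z=A+\xi e^{i\vartheta_0}$ with $\xi>0$ and $|\vartheta_0|<\alpha_t(\eta)$. Set $z_1=A+m\xi e^{i\vartheta_0}$ and $\vartheta=\vartheta_0+\arg m$. Then $|\vartheta|<\alpha_s(\eta)$ and $|mz+c-z_1|\le C\Delta$.

For $l\in[t,s]$ and every $\chi$ between $0$ and $\vartheta$, we claim that $|\chi-\arg m(l,s)|\le\alpha_*$. This is clear for $\chi=0$. For $\chi=\vartheta$, the left side equals $|\vartheta_0+\arg m(t,l)|\le\alpha_l(\eta)$. Convexity gives the intermediate values. Since $2\alpha_*<\pi/2$, the definition of $\Sigma$ yields $\operatorname{Re}(\Sigma e^{-2i\chi})\ge\Delta/C$. Therefore
$$
|\Sigma|\ge\Delta/C,\qquad\operatorname{Re}(e^{2i\chi}/\Sigma)\ge1/(C\Delta). \tag{EC.4}
$$

The Gaussian kernel thus decays in all these directions. By Cauchy's theorem, the integrals defining $P_\Sigma F(s,\cdot)$ and its derivative may be taken over
$$
\Gamma=(-\infty,A]\cup\big(A+e^{i\vartheta}[0,\infty)\big).
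$$
This contour contains $z_1$. For $y\in\Gamma$, the difference $z_1-y$ is a real multiple of $e^{i\chi}$ for some $\chi$ as above. Its modulus is at least half the length of $\Gamma$ between the two points. From (EC.4) and $|mz+c-z_1|\le C\Delta$,
$$
|p_\Sigma(mz+c-y)|+\sqrt\Delta\,|p_\Sigma'(mz+c-y)|\le C\Delta^{-1/2}e^{-|z_1-y|^2/(C\Delta)} .
$$
Integrating over $\Gamma$ gives
$$
|P_\Sigma F(s,\cdot)(mz+c)|+\sqrt\Delta\,|(P_\Sigma F(s,\cdot))'(mz+c)|\le C\langle z\rangle^2. \tag{EC.5}
$$
The left sector is symmetric. For $z\in[-A,A]$, the same argument applies with $z_1=z$, $\Gamma=\mathbb R$, and $\chi=0$.

Integrating (EC.5) in $s$ shows that $G^\zeta F(t,\cdot)$ is holomorphic on the sectors of $\Omega_{\alpha_t(\eta)}$, and that $|G^\zeta F|+|\partial_zG^\zeta F|\le C\langle z\rangle^2$ on $\Omega_{\alpha_t(\eta)}$. This proves the required bound for $|z|\le A+1$. Every other $z\in\Omega_{\alpha_t(\eta')}$ is the center of a disc of radius $(\eta-\eta')\langle z\rangle/C$ inside a sector of $\Omega_{\alpha_t(\eta)}$. Cauchy's estimate on that disc finishes the proof. $\square$

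By (EC.4) and (EC.5), $\partial_zG^\zeta F(t,z)$ is holomorphic for $|\zeta|<1/\Lambda$. Let $K_jF$ be its $j$th Taylor coefficient. By Cauchy's formula in $\zeta$, it is holomorphic in $z$ on the sectors, and
$$
[K_jF]_{1,\eta'}\le\frac{C\Lambda^j}{\eta-\eta'}[F]_{2,\eta}.
$$
By (EC.3), $K_jF=L^j\partial_xGF$ on the real line. Hence (3) gives
$$
e_{n+1}=K_n[be_0]+\frac12\sum_{j=0}^nK_{n-j}[e_j^2].
$$
Put $\eta_j=\eta_0/(j+1)$. Inductively, this formula extends $e_j(t,\cdot)$ to $\Omega_{\alpha_t(\eta_j)}$. Let $d_j=\Lambda^{-j}[e_j]_{1,\eta_j}$, so that $d_0\le d$. For $j\le n$ we have $\eta_j-\eta_{n+1}\ge\eta_0/(j+2)^2$. Therefore, for a fixed $C_1\ge1$,
$$
d_{n+1}\le C_1d+C_1\sum_{j=0}^n(j+2)^2\Lambda^jd_j^2 .
$$
Choose $\varepsilon$ so that $4C_1^2\varepsilon\sum_{j\ge0}(j+2)^2\Lambda^j\le1$. Then $d_n\le2C_1d$ for all $n$, by induction. $\square$

## EC.3. Proof of Proposition 2

Let $I_n=\int_0^T(be_n+\frac12e_n^2)dt$, with all functions evaluated at $(t,X_t)$. By (EC.2), (3), and $(b+e_n/2)^2\ge0$,
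$$
I_n=\mathbb EI_n+\nu\int_0^Te_{n+1}dB^X,\qquad\frac14\int_0^Te_n^2dt\le I_n+\int_0^Tb^2dt. \tag{EC.6}
$$

(i) Since $X$ is Gaussian and $b$ is affine, $\|b\|_*<\infty$. Also $|\mathbb EI_n|\le M\|b\|_2+M^2/2$. We use the Burkholder–Davis–Gundy inequality in the form $\|\int_0^Te\,dB^X\|_{L^p}\le2\sqrt p\,\|e\|_p$ for $p\ge2$ (Carlen and Krée 1991). Then (EC.6) implies
$$
\tfrac14\|e_n\|_{2p}^2\le\|b\|_{2p}^2+|\mathbb EI_n|+2\nu\sqrt p\,\|e_{n+1}\|_p .
$$
Thus $M_p=\sup_np^{-1/2}\|e_n\|_p$ satisfies $M_{2p}^2\le C+4\nu M_p$, with $C$ independent of $p$. Choose $K\ge M$ with $K^2\ge C+4\nu K$. Induction gives $M_p\le K$ for $p=2,4,8,\dots$. Monotonicity of $L^p$ norms then gives $M_p\le\sqrt2K$ for all $p\ge2$.

(ii) Take a subsequence with $\|e_n\|_2\to\infty$. By (EC.6), $\mathbb EI_n\to\infty$. For $n\ge1$, the expected log return of the $n$th policy equals that of the equilibrium minus $(k\beta)^{-2}\mathbb EI_n$. This proves the first assertion.

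On the event $\{\int_0^T(e_n^2+e_{n+1}^2)dt\le N\}$, we have $|I_n|\le N+\frac12\int_0^Tb^2dt$. Stop the stochastic integral in (EC.6) when $\int e_{n+1}^2dt$ exceeds $N$, and apply Chebyshev's inequality. The probability of the event is at most
$$
\mathbb P\Big(N+\tfrac12\int_0^Tb^2dt\ge\tfrac12\mathbb EI_n\Big)+\frac{4\nu^2N}{(\mathbb EI_n)^2},
$$
which tends to zero. $\square$

## EC.4. From Boundedness to Analytic Continuation

For $0\le t_0<T$ and $\Lambda>0$, consider the condition
$$
\|1_{[t_0,T]}L^n(a\phi)\|_*\le C\Lambda^n\|a\|\qquad\text{for all }n\ge0,\ a\in C_0. \tag{EC.7}
$$

**Lemma EC.2.** *(i) If $\phi$ has rate $\Lambda$, then (EC.7) holds with $t_0=0$.*

*(ii) Suppose $\sup_n\|e_n[a]\|_2$ is bounded on a ball of $C_0$ whose center vanishes on $[t_0,T]$. Then (EC.7) holds with $\Lambda=2$. In particular, stability implies (EC.7) with $t_0=0$ and $\Lambda=2$.*

*Proof.* By (3), $e_n[\epsilon a]$ is a polynomial in $\epsilon$ of degree at most $2^n$. It has no constant term, and its linear coefficient is $L^n(a\phi)$. For (i), divide by $\epsilon$, let $\epsilon\to0$, and use $\|\langle x\rangle\|_*<\infty$.

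For (ii), take a closed ball with center $a_0$ and radius $\varepsilon$ on which the bound holds, and let $\|a\|=1$. The iterates on $[t_0,T]$ depend only on the initial guess on that interval, so $e_n[a_0+\epsilon a]=e_n[\epsilon a]$ there. Proposition 2(i) gives
$$
\|1_{[t_0,T]}e_n[\epsilon a]\|_*\le M'\qquad\text{for }|\epsilon|\le\varepsilon.
$$
By Lagrange interpolation, every coefficient of this polynomial has finite norm. Bernstein's inequality states that $|Q'(0)|\le\deg Q\cdot\max_{[-1,1]}|Q|$ for real polynomials $Q$. By the Hahn–Banach theorem, it also holds for coefficients in a normed space. It yields (EC.7) with $\Lambda=2$ and $C=M'/\varepsilon$. $\square$

Now fix $0<t<T$ and $\delta>0$. For $s\in[t,T]$ and real $x$, define
$$
\psi_s=b(s,\cdot)\phi,\qquad F_s(\zeta,x)=\big(P_{\Sigma+\delta m^2}\psi_s\big)(mx+c)=\sum_{n\ge0}\zeta^nF_{s,n}(x).
$$
The expansion holds on a disc around $\zeta=0$ that does not depend on $s$ or $x$, because $\operatorname{Re}(\Sigma+\delta m^2)$ has a positive lower bound on such a disc.

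**Lemma EC.3.** *There is $C$, independent of $n$, $x$, and $a\in C[0,T]$, such that*
$$
\Big|\int_t^Ta(s)F_{s,n}(x)ds\Big|\le C\,\|1_{[t,T]}L^n(a\phi)\|_*\,\langle x\rangle^2 .
$$

*Proof.* Let $N$ denote the norm on the right, and let $U=G[bL^n(a\phi)](t,\cdot)$. For real $\zeta$,
$$
P_\delta\big(G^\zeta[ba\phi](t,\cdot)\big)(x)=\int_t^Ta(s)F_s(\zeta,x)ds .
$$
Comparing Taylor coefficients with (EC.3) shows that the integral in the lemma equals $P_\delta U(x)$.

The conditional Jensen and Cauchy–Schwarz inequalities give $\|U(X_t)\|_{L^p}\le2p\|b\|_*N$ for $p\ge1$. The density of $X_t$ is at least $e^{-C\langle x\rangle^2}$ on $[x,x+1]$. Taking $p=\langle x\rangle^2$, we obtain
$$
\int_x^{x+1}|U|\le\Big(\int_x^{x+1}|U|^p\Big)^{1/p}\le e^C\|U(X_t)\|_{L^p}\le CN\langle x\rangle^2 .
$$
Summing over unit intervals against the Gaussian kernel bounds $P_\delta U$ as claimed. $\square$

Assume (EC.7) and $t>t_0$. Taking the supremum over the unit ball of $C_0$ in Lemma EC.3 gives $\int_t^T|F_{s,n}(x)|ds\le C\Lambda^n\langle x\rangle^2$. Fix $0<\zeta_*<1/\Lambda$ and put $W(s,x)=\sum_n\zeta_*^n|F_{s,n}(x)|$. Then
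$$
\int_t^TW(s,x)ds\le C\langle x\rangle^2. \tag{EC.8}
$$
By Tonelli's theorem, almost every $s$ is *regular*, meaning that $\int W(s,x)\langle x\rangle^{-4}dx<\infty$. For regular $s$ and almost every $x$, the power series extends $F_s(\cdot,x)$ to $|\zeta|<\zeta_*$, with $|F_s(\zeta,x)|\le W(s,x)$.

**Lemma EC.4.** *Let $s>t$ be regular, and put $D=(V-\Sigma)/m^2-\delta$. Suppose $|\zeta|<\zeta_*$, $|\omega\operatorname{Im}\zeta|\le\pi/2$, $\operatorname{Re}V>0$, and $\operatorname{Re}D>0$. Then, for every $z\in\mathbb C$,*
$$
P_V\psi_s(z)=\int_{\mathbb R}p_D\Big(\frac{z-c}m-x\Big)F_s(\zeta,x)dx. \tag{EC.9}
$$

*Proof.* Let $\mathcal U$ be the open set of pairs $(\zeta,V)$ that satisfy all four conditions strictly. Both sides of (EC.9) are holomorphic on $\mathcal U\times\mathbb C$, the right side by domination with $W$.

The first two conditions describe a convex set of $\zeta$. Over each such $\zeta$, the fiber of $\mathcal U$ is an intersection of two half-planes. It contains every large positive multiple of $m$, because $|\arg m|<\pi/2$. An open set with nonempty convex fibers over a connected base is connected, so $\mathcal U$ is connected.

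For small real $\zeta$, large real $V$, and real $z$, formula (EC.9) is the addition rule for Gaussian variances. The identity theorem extends it to $\mathcal U\times\mathbb C$. The case $|\omega\operatorname{Im}\zeta|=\pi/2$ follows by continuity. $\square$

**Lemma EC.5.** *Assume (EC.7). Let $t_0<t<s_0<T$ with $w(s_0)\ne0$, and let $0<\alpha<\min\{\pi/4,\ |\omega(t,s_0)|/\Lambda\}$. For every sufficiently large $V>0$,*
$$
P_V\phi(z)=O(\langle z\rangle)\quad\text{on }\{\xi e^{i\vartheta}:\ \xi\in\mathbb R,\ |\vartheta|\le\alpha\}.
$$

*Proof.* Take $\delta=1$, and choose $\zeta_*<1/\Lambda$ with $\alpha<\zeta_*|\omega(t,s_0)|$. Let $J$ be a small compact interval around $s_0$ on which $w$ does not vanish. For $s\in J$ and $|\vartheta|\le\alpha$, set
$$
\zeta=\frac{\iota(s-s_0)+i\vartheta}{\omega(t,s)} .
$$
If $J$ is small enough, then $|\zeta|<\zeta_*$. With this choice, $m=e^{-\iota(s_0-t)+i\vartheta}$ does not depend on $s$.

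The numbers $c$ and $\Sigma$ are bounded, and $\cos2\alpha>0$. Hence, for each large $V$, the values of $D$ lie in a compact subset of the right half-plane. Applying (EC.9) with $z=m\xi$, for real $\xi$ and regular $s\in J$, gives
$$
|P_V\psi_s(m\xi)|\le C\int e^{-(\xi-x)^2/C}W(s,x)dx .
$$
Integrate over $s\in J$ and use (EC.8). Since $\int_Jb(s,x)ds$ is a nonzero multiple of $x-x_0$ for some real $x_0$, the function $g=P_V[(\cdot-x_0)\phi]$ is $O(\langle z\rangle^2)$ on the double sector.

The function $f=P_V\phi$ satisfies $Vf'+(z-x_0)f=g$. With $Q(z)=(z-x_0)^2/(2V)$, this gives
$$
f(z)=e^{-Q(z)}\Big(e^{Q(0)}f(0)+V^{-1}\int_0^ze^{Q(y)}g(y)dy\Big).
$$
Along each ray of the sector, the radial derivative of $\operatorname{Re}Q(y)$ is at least $|y|/C$ for $|y|\ge C$, uniformly in the direction. On that part of the segment from $0$ to $z$, $|g(y)|$ is therefore at most $C\langle z\rangle$ times this derivative. The integral is consequently $O(\langle z\rangle e^{\operatorname{Re}Q(z)})$, and $f=O(\langle z\rangle)$. $\square$

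**Lemma EC.6.** *If $\psi$ is a feature and $P_V\psi$ is sectorial, then $P_{V'}\psi$ is sectorial for all $0<V'<V$.*

*Proof.* Put $d=V-V'$. We have $|P_V\psi(x+i\eta)|\le e^{\eta^2/(2V)}P_V|\psi|(x)\le C\langle x\rangle^Ne^{\eta^2/(2V)}$. Since $d<V$, Fubini's theorem and a Gaussian integral give
$$
P_{V'}\psi(x+iy)=\int_{\mathbb R}p_d(\eta-y)P_V\psi(x+i\eta)d\eta .
$$
The function $P_V\psi$ is entire and sectorial, so it is $O(\langle x\rangle)$ on $\{|\eta|\le\kappa|x|\}$ for some $\kappa>0$. That range contributes $O(\langle x\rangle)$.

Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2/d>1/V$, and let $|y|\le\epsilon\kappa|x|$. For $|\eta|>\kappa|x|$, we have $|\eta-y|\ge(1-\epsilon)|\eta|$, so the integrand is at most $C\langle x\rangle^Ne^{-\eta^2/C}$. That range contributes $O(1)$. $\square$

## EC.5. Proofs of the Remaining Statements

### EC.5.1. Proof of Proposition 1

The function $\cosh\alpha-\cos y$ is bounded and has positive real part on $\{|\operatorname{Im}y|<\alpha\}$. It has a simple zero at $i\alpha$. Hence $\phi_\alpha$ is sectorial of angle $\alpha$ with $A=0$, and its extension has a branch point at $e^{i\alpha}$.

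By Lemma EC.2, both remaining assertions follow if we show that (EC.7) with $t_0=0$ is impossible when $\Lambda\alpha<\Theta(T)$. Suppose it holds. Since $w$ does not vanish, we can choose $0<t<s_0<T$ and $\alpha'\in(\alpha,\pi/4)$ with $\Lambda\alpha'<|\omega(t,s_0)|$. By Lemma EC.5, $P_V\phi_\alpha$ has linear growth on $\{|\arg z|\le\alpha'\}$ for some $V$.

Because $\phi_\alpha(e^{2\pi}x)=e^{2\pi}\phi_\alpha(x)$, we have
$$
e^{-2\pi j}P_V\phi_\alpha(e^{2\pi j}z)=P_{Ve^{-4\pi j}}\phi_\alpha(z),\qquad j=1,2,\dots
$$
These functions are locally uniformly bounded on $\{|\arg z|<\alpha'\}$ and converge to $\phi_\alpha$ on $(0,\infty)$. By Vitali's theorem, $\phi_\alpha$ extends holomorphically to this sector. This contradicts the branch point. $\square$

### EC.5.2. Proofs of Theorem 2 and Corollary 1

For each $n$, the map $a\mapsto\|e_n[a]\|_2$ is continuous, by the operator bounds in EC.1. Hence the sets
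$$
E_M=\{a\in C_0:\ \sup_n\|e_n[a]\|_2\le M\},\qquad M=1,2,\dots
$$
are closed. Suppose one of them has an interior point. Functions vanishing near $T$ are dense in $C_0$, so this set contains a ball whose center vanishes on some interval $[t_0,T]$ with $t_0<T$. Lemma EC.2(ii) then gives (EC.7).

Since $w(T)=-k^2\beta\ne0$, Lemma EC.5 applies with $t$ and $s_0$ close to $T$. It shows that $P_V\phi$ is sectorial for all large $V$. By Lemma EC.6, this holds for all $V>0$, contrary to the hypothesis. Thus every $E_M$ is nowhere dense, and Baire's theorem proves Theorem 2.

For Corollary 1, suppose $\phi=P_\delta\psi$ is stable at some horizon. By Theorem 2, $P_1\phi=P_{1+\delta}\psi$ is sectorial, and by Lemma EC.6 so is $\phi$. Thus (i) implies (ii). Theorem 1 shows that (ii) implies (iii), since $\Theta(T)\to0$ as $T\to0$. Finally, (iii) implies (i) by definition. $\square$

### EC.5.3. Proof of Theorem 3

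*Necessity.* Let $\phi$ be stable, so that (EC.7) holds with $t_0=0$ and $\Lambda=2$. By (EC.1), $w$ does not vanish on $[0,T-\tau_0)$, and the hypothesis says that $|\omega(0,T-\tau_0)|>\pi$. Choose $t>0$ and $\zeta_*<1/2$ such that $\zeta_*|\omega(t,s)|>\pi/2$ for all $s$ in some subinterval of $(t,T-\tau_0)$. Fix such an $s$ that is regular for every $\delta\in\{1,\frac12,\frac13,\dots\}$.

Take $\zeta=i\pi/(2\omega)$. Then $|\zeta|<\zeta_*$ and $m=i|m|$. The substitution $\vartheta=\pi\omega(l,s)/\omega(t,s)$ gives
$$
\operatorname{Re}\Sigma=\frac{\nu^2|\omega|}{\pi}\int_0^\pi\frac{e^{-2\iota(s-l(\vartheta))}}{|w(l(\vartheta))|}\cos\vartheta\,d\vartheta .
$$
By (EC.1), the factor multiplying the cosine is strictly decreasing in $\vartheta$. Hence $\operatorname{Re}\Sigma>0$.

Set $V=\frac12\operatorname{Re}\Sigma$. Then $\operatorname{Re}D=V/|m|^2-\delta$, which is positive for small $\delta$. Lemma EC.4 now yields, for real $\xi$,
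$$
|P_V\psi_s(c+m\xi)|\le C\int e^{-(\xi-x)^2/C}W(s,x)dx\le C\langle\xi\rangle^4 .
$$
So $P_V\psi_s$ has polynomial growth on the vertical line through $c_1=\operatorname{Re}c$.

Let $f(x)=p_V(x)\psi_s(c_1+x)$ and $\hat f(\xi)=\int e^{i\xi x}f(x)dx$. Direct calculation gives $P_V\psi_s(c_1+iV\xi)=e^{V\xi^2/2}\hat f(\xi)$. Thus, for some $N$,
$$
|f(x)|\le C\langle x\rangle^Ne^{-x^2/(2V)},\qquad|\hat f(\xi)|\le C\langle\xi\rangle^Ne^{-V\xi^2/2}.
$$
The theorem of Hardy (1933) states that these two bounds force $f$ to be, almost everywhere, a polynomial times $e^{-x^2/(2V)}$. Therefore $b(s,\cdot)\phi$ is almost everywhere a polynomial.

This polynomial vanishes at the zero of the nonconstant affine function $b(s,\cdot)$, because $\phi$ is locally bounded. So $\phi$ is itself almost everywhere a polynomial. Gaussian smoothing preserves the degree, and Theorem 2 shows that $P_1\phi$ has linear growth. The degree is therefore at most one.

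*Sufficiency.* We repeat DDJ's argument to record the uniform bound. Changing $\phi$ on a null set affects neither $\|e_0\|_2$ nor the later iterates, so let $\phi$ be affine. Then every $e_n$ is affine in $x$. Let $d_n(t)$ be the sum of the moduli of its two coefficients. By (3), $d_{n+1}(t)\le C\int_t^T(d_n+d_n^2)ds$. If $\|d_0\|\le e^{-2CT}$, induction gives
$$
d_n(t)\le\|d_0\|\frac{(2C(T-t))^n}{n!}\le1 .
$$
Hence $\phi$ is stable. $\square$

### EC.5.4. Proof of Corollary 2

(i) For the first class, extend each affine piece to its sector. A Gaussian $e^{-(z-x_0)^2/\ell}$ with $\ell>0$ is bounded on $\Omega_{\pi/4}$ when $A\ge|x_0|$.

In a tanh or logistic network, each first-layer unit tends to a real constant as $\operatorname{Re}z\to\pm\infty$, uniformly in $\operatorname{Im}z$. The remaining layers are holomorphic near these real limits. The network is therefore bounded and holomorphic on both sectors when $A$ is large.

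(ii) Suppose $f=P_1\phi$ is sectorial. If $\phi$ is periodic, then so is $f''$. Cauchy's estimate gives $f''(x)\to0$ as $x\to\infty$, so $f$ is affine.

If $\phi$ has a compactly supported Fourier transform, then $f$ is entire of exponential type. It has linear growth on a double sector with vertex zero, and the two complementary sectors have opening less than $\pi$. Apply the Phragmén–Lindelöf theorem to $f(z)/(z+i)$ in the upper sector and to $f(z)/(z-i)$ in the lower one. It gives linear growth on $\mathbb C$, so $f$ is again affine.

The operator $P_1$ is injective on tempered distributions and fixes affine functions. In both cases, therefore, $\phi$ is almost everywhere affine, a contradiction.

(iii) Let $\phi(x)=\sin\kappa x$. The iterate $e_3[\epsilon]$ is a polynomial in $\epsilon$ of degree at most eight that vanishes at zero. Suppose the iteration does not explode for eight distinct nonzero values of $\epsilon$. Proposition 2(i) and interpolation at nine points then give $\|L^3\phi\|_*<\infty$.

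Choose $t\in(0,T)$ with $\omega(t,T)\ne0$, and take $\delta=1$. By Lemma EC.3 with $a\equiv1$,
$$
\int_t^TF_{s,3}(x)ds=O(\langle x\rangle^2). \tag{EC.10}
$$
On the other hand, for real $\zeta$, with $V=\Sigma+m^2$ and $z=mx+c$,
$$
F_s(\zeta,x)=\operatorname{Im}\Big[\big(w(s)(z+i\kappa V)+w_0(s)\big)e^{i\kappa z-\kappa^2V/2}\Big].
$$
Put $m_0(s)=e^{-\iota(s-t)}$. Expanding in $\zeta$ gives
$$
F_{s,3}(x)=\operatorname{Im}\Big[e^{i\kappa m_0(s)x}\sum_{j=0}^4h_j(s)x^j\Big],\qquad h_j\in C^1[t,T],
$$
where $h_4(s)$ equals $w(s)\omega(t,s)^3$ times a function with no zeros. In particular, $h_4(t)=0$ and $h_4(T)\ne0$.

Since $m_0'$ does not vanish, one integration by parts and the Riemann–Lebesgue lemma give
$$
\int_t^TF_{s,3}(x)ds=x^3\operatorname{Im}\Big[\frac{h_4(T)}{i\kappa m_0'(T)}e^{i\kappa m_0(T)x}\Big]+o(x^3)\qquad\text{as }x\to\infty .
$$
This contradicts (EC.10). $\square$
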